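\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{On the Number of Exceedances Needed to Distinguish Tail Index Regression from Extremal Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang (2025) showed that a varying tail index can make the covariates of extreme observations degenerate, and used this to compare tail index regression with extremal quantile regression. We determine how far such a comparison can be improved. Let $d$ covariates have a density bounded above and below on the unit cube. Let the conditional tail be Pareto above a threshold $w$, with nothing assumed below $w$. We test a constant tail index with an unrestricted scale against an $s$-H\"older tail index that varies by a fixed amount and has a scale bounded above and below. The minimax number of exceedances is $(\log w)^{\kappa+o(1)}$, where
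\[
\kappa=\frac1s\min\Bigl\{\max\{2s+1,d\},\ \frac{(4s+2)d}{d+1}\Bigr\}.
\]
For $d<2s+1$ we obtain the exact order. The exponent changes form twice and stays bounded as $d$ grows. Its first value comes from a sharp limit on the degeneracy itself: over this class, the smallest variance of the tail index among exceedances has order $(\log w)^{-2-1/s}$.
\end{abstract}

\section{Introduction}

Covariates can affect a heavy tail through its index or through its scale, and the two choices lead to very different extrapolations. Tail index regression (Wang and Tsai, 2009) takes the first route. Extremal quantile regression (Chernozhukov, 2005) and the heteroscedastic extremes model (Einmahl, de Haan and Zhou, 2016) take the second. In this paper, we ask how many extreme observations are needed to tell them apart.

Write $\bar F(y\mid x)=\Pr(Y>y\mid X=x)$. In their simplest forms, the two models state that, for $y\ge w$,
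\begin{align}
\bar F(y\mid x)&=L(x)\,y^{-\alpha(x)},\label{eq:T}\\
\bar F(y\mid x)&=k(x)\,y^{-a}.\label{eq:E}
\end{align}
Yang (2025) showed that under \eqref{eq:T} the law of $X$ given $Y>w$ concentrates on the minimizers of $\alpha$ as $w\to\infty$, while under \eqref{eq:E} it does not degenerate. When $L=1$ and $\alpha(X)$ is uniform, that paper finds $\Var(\alpha(X)\mid Y>w)\sim(\log w)^{-2}$. It uses the contrast as an informal diagnostic, and notes that the diagnostic does not formally separate a varying index from a varying scale.

We find that the degeneracy limits every procedure. Selection on $Y>w$ removes the covariate values at which $\alpha$ is large, so the observations that remain have nearly the same tail index. A scale function can then reproduce their locations. The evidence that is left sits in a thin layer at the edge of the region occupied by the exceedances. When there are several covariates, this layer is also hard to find.

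Suppose that $\alpha$ is $s$-H\"older on $[0,1]^d$ and varies by at least a fixed amount, and that $L$ and the density of $X$ are bounded above and below. Our results are the following.
\begin{enumerate}
\item $\Var(\alpha(X)\mid Y>w)$ is at least of order $(\log w)^{-2-1/s}$, and one fixed distribution attains this order.
\item If $k$ is unrestricted and the models are assumed only above $w$, the minimax number of exceedances needed to distinguish them is $(\log w)^{\kappa+o(1)}$. The exponent has three regimes, separated by $d=2s+1$ and $d=4s+1$. For a Lipschitz tail index and $d=1,\dots,6$, it equals $3,3,3,4,5,36/7$, and it is below $6$ for every $d$.
\item If $\sup k/\inf k\le\Gamma$ is known, the answer becomes the smaller of that number and a multiple of $\Gamma$. When the second term is the smaller one, a diagnostic that looks only at the covariates has the optimal order.
\end{enumerate}

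The closest work is Yang (2026), which tests the same null hypothesis by distance covariance. It shows that the signal vanishes under fixed alternatives, reports the rates $(\log w)^{-3}$ and $(\log w)^{-5/2}$ in two regular benchmarks, and remarks that there is no universal decay rate. Peng, Li and Song (2026) develop specification tests that remain valid under a degenerating design. De Haan and Zhou (2021) test constancy of the index with local thresholds. To our knowledge, no lower bound covering all tests, and no uniform upper bound over a smoothness class, was available for fixed alternatives at a common threshold.

Several ideas that we use have earlier sources. The degeneracy is the selection effect of duration analysis (Vaupel, Manton and Stallard, 1979; Abbring and van den Berg, 2007). Our first test relates the size of an exceedance to the local density of exceedances, in the spirit of tests for marked point processes (Schlather, Ribeiro and Diggle, 2004). Our second localizes the score test for neglected heterogeneity (Chesher, 1984; Kiefer, 1985). Our main lower bound uses moment matching in a Poisson experiment, as in Wu and Yang (2016), and perturbs the design together with the regression function, as in Robins et al.\ (2009).

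Section~\ref{sec:2} defines the models and bounds the speed of degeneracy. Section~\ref{sec:3} solves the testing problem, and Section~\ref{sec:4} concludes. All proofs are in the Appendix.

\textit{Notation.} We write $\cX=[0,1]^d$, $t=\log w$ and $r=t^{-1/s}$. Limits are taken as $w\to\infty$. $|A|$ is the Lebesgue measure of $A$, and $u_+=\max\{u,0\}$. The letters $c$ and $C$ denote positive constants that may change between occurrences and depend on neither $w$ nor the distribution in the class. We write $u\asymp v$ if $cv\le u\le Cv$ for large $w$.

\section{Models and the Speed of Degeneracy}\label{sec:2}

\subsection{The Two Models}

Fix $d\ge1$, $s>0$, $K>1$, $H>0$, $\Delta>0$ and $0<\underline a<\bar a$. Let $q=\lceil s\rceil-1$. Let $\|\alpha\|_s$ be the largest of the supremum norms of the partial derivatives of orders $1,\dots,q$ and the $(s-q)$-H\"older constants of those of order $q$.

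\begin{assumption}\label{A1}
$X$ has a density $f$ on $\cX$ with $1/K\le f\le K$.
\end{assumption}

\begin{assumption}\label{A2}
Equation \eqref{eq:T} holds for $y\ge w$, with $L$ measurable, $1/K\le L\le K$, $\underline a\le\alpha\le\bar a$, $\|\alpha\|_s\le H$ and $\max\alpha-\min\alpha\ge\Delta$.
\end{assumption}

\begin{assumption}\label{A3}
Equation \eqref{eq:E} holds for $y\ge w$, with $a\in[\underline a,\bar a]$ and $k$ positive and measurable.
\end{assumption}

Let $\cT_w$ be the class of laws satisfying Assumptions \ref{A1} and \ref{A2}, and $\cE_w$ the class satisfying Assumptions \ref{A1} and \ref{A3}. Neither class restricts the law of $Y$ below $w$. Throughout, we suppose that the constants leave room for the function
\begin{equation}\label{eq:star}
\alpha_*(x)=a_0+\Delta(2x_1-1)_+^s,
\end{equation}
in the sense that $\underline a<a_0<a_0+\Delta<\bar a$ for some $a_0$, and $\|\alpha_*\|_s<H$. Let $P_*$ be the law with $f=1$ and $\bar F(y\mid x)=y^{-\alpha_*(x)}$ for $y\ge1$.

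\subsection{On the Speed of Degeneracy}

\begin{theorem}\label{TH:speed}
As $w\to\infty$,
\[
\inf_{P\in\cT_w}\Var_P(\alpha(X)\mid Y>w)\asymp\Var_{P_*}(\alpha_*(X)\mid Y>w)\asymp(\log w)^{-2-1/s}.
\]
\end{theorem}

The intuition is that $\alpha$ must eventually leave the level at which most exceedances occur. If it is flat at that level, it needs a distance of order $r$ to rise by $1/t$. A rise of that size changes $w^{-\alpha(x)}$ only by a constant factor. Hence at least a fraction of order $r$ of the exceedances have an index that differs from the typical one by $1/t$.

Under $P_*$, the law of $X$ given $Y>w$ tends to the uniform law on $\{x_1\le1/2\}$. The Gram matrix stays nonsingular, and $\Var(X_1\mid Y>w)/\Var(X_1)\to1/4$. Thus the index degenerates at the fastest possible speed in an example where the variance ratio of the covariate stabilizes.

\section{A Comparison of the Two Models}\label{sec:3}

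\subsection{A Single Alternative}

For $P\in\cT_w$ and $a\in[\underline a,\bar a]$, define the \emph{twin} $P^a\in\cE_w$ as follows. It has the same $f$ as $P$, agrees with $P$ on $\{Y\le w\}$, and has conditional survival function $\bar F(w\mid x)(y/w)^{-a}$ for $y\ge w$. In particular, $X$ given $Y>w$ has the same law under $P$ and $P^a$.

\begin{proposition}\label{PR:twin}
Let $P\in\cT_w$ and $a=\E_P(\alpha(X)\mid Y>w)$. For any test based on $m$ i.i.d.\ draws of $(X,Y)$ given $Y>w$, the rejection probabilities under $P$ and $P^a$ differ by at most
\[
\underline a^{-1}\bigl\{m\Var_P(\alpha(X)\mid Y>w)/2\bigr\}^{1/2}.
\]
The same bound holds for a full sample of size $n$, with $m=n\Pr(Y>w)$.
\end{proposition}

In the uniform example of Yang (2025), every test therefore needs at least $c(\log w)^2$ exceedances, however wide the range of $\alpha$ is.

\subsection{The Minimax Number of Exceedances}

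Fix $\varepsilon\in(0,1)$. Let $m^*(w)$ be the smallest $m$ for which some test $\phi$, based on $m$ i.i.d.\ draws of $(X,Y)$ given $Y>w$, satisfies
\begin{equation}\label{eq:risk}
\sup_{P\in\cE_w}\E_P\phi+\sup_{P\in\cT_w}\E_P(1-\phi)\le\varepsilon.
\end{equation}

\begin{theorem}\label{TH:main}
Let
\[
\kappa=\begin{cases}
2+1/s,& d\le 2s+1,\\
d/s,& 2s+1\le d\le 4s+1,\\
(4+2/s)\,d/(d+1),& d\ge 4s+1.
\end{cases}
\]
Then, for the classes of Section 2.1,
\[
(\log w)^{\kappa-o(1)}\le m^*(w)\le C(\log w)^{\kappa}(\log\log w)^3.
\]
If $d<2s+1$, then $m^*(w)\asymp(\log w)^{2+1/s}$.
\end{theorem}

The three regimes can be read as follows. About $mr$ exceedances fall in the layer described after Theorem \ref{TH:speed}, and their index is shifted by $1/t$. This requires $mr\ge t^2$. Locating the layer from the covariates requires $m\ge r^{-d}$. If $m$ is smaller than that, the edge can be located only up to the spacing $\ell=m^{-1/d}$. Among the $m\ell$ exceedances near the edge, the variance of the index is then about $r/(\ell t^2)$. This is visible as overdispersion once $m\ell\,(r/\ell)^2t^{-4}\ge1$.

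The scale function of a twin depends on $w$, whereas Yang (2025) holds $k$ fixed as $w$ grows. The next result measures the value of prior information on $k$.

\begin{corollary}\label{CO:ratio}
Let $\Gamma=\Gamma_w\ge1$. Define $m^*_\Gamma(w)$ as $m^*(w)$, with $\cE_w$ restricted by $\sup k/\inf k\le\Gamma$. Then
\[
c\min\{\Gamma,t^{\kappa-o(1)}\}\le m^*_\Gamma(w)\le C\min\{\Gamma,t^{\kappa}(\log t)^3\}.
\]
If $d<2s+1$, then $m^*_\Gamma(w)\asymp\min\{\Gamma,t^{2+1/s}\}$.
\end{corollary}

The term $\Gamma$ is attained by looking for a region without exceedances. This ratio can be large in practice, because $k$ is the $a$-th power of the scale of $Y$. In the constant-index simulations of Yang (2025) it is $(11.5/1.5)^4\approx3455$.

\subsection{The Tests}

Two tests give the upper bounds. Neither needs modes chosen by hand. They do use the constants of the class, and we have not tuned them for finite samples. Both split the exceedances into groups of size $m$. Let $\hat\mu$ be the empirical law of the covariates in the first group, and let $\delta=C_1(\log m)/m$. The constants $C_0$, $C_1$ and the integer $B_1$ are chosen in the proofs. Two cells of a grid are \emph{neighbors} if they share a face.

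\subsubsection*{The Rank Test}

This test asks whether exceedances in crowded regions are larger than those in sparse regions. It uses three groups. Divide $\cX$ into cells of side $1/\lceil C_0/r\rceil$. A \emph{piece} is a set $Q\cap\{p\le0\}$, where $Q$ is a cell and $p$ is a polynomial of degree at most $q$ with rational coefficients. For $s\le1$, the nonempty pieces are just the cells. A piece $T$ with $\hat\mu(T)\ge\delta\log t$ is
\begin{itemize}
\item \emph{crowded at level $v$} if $\hat\mu(T)\ge e^{-v}|T|$;
\item \emph{sparse at level $v$} if $\hat\mu(T\cap T')\le e^{-v}|T\cap T'|+\delta$ for all pieces $T'$.
\end{itemize}
Consider all integers $v\le\log t$, all unions $A_1$ of pieces crowded at level $v$, and all unions $A_2$ of pieces sparse at level $v+B_1$. Each union may use at most one piece per cell. Select $(v,A_1,A_2)$ to maximize $\min\{\hat\mu(A_1),\hat\mu(A_2)\}$.

Keep the observations of the second group with $X\in A_1$ and those of the third group with $X\in A_2$. Let $n_\wedge$ be the smaller of the two counts. Let $\hat\theta$ be the Mann--Whitney proportion of pairs in which the outcome from $A_1$ is the larger one, with ties counted as one half. Reject if $n_\wedge\ge1$ and $\hat\theta-1/2>(\varepsilon n_\wedge)^{-1/2}$.

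\subsubsection*{The Dispersion Test}

This test uses two groups and cells of side $\ell=1/\lfloor(m/\log^2m)^{1/d}\rfloor$. Let $Z=\log(Y/w)$. Let $1/\hat a$ be the first-group mean of $Z$, truncated to $[1/\bar a,1/\underline a]$. For $0\le j\le\log_2m$, let $R_j$ be the union of all pairs of neighbors of which exactly one contains at least $2^j$ first-group points. Let $R_{-1}=\cX$. Summing over the $n_j$ second-group observations with $X_i\in R_j$, put
\[
S_j=n_j^{-1/2}\sum_i\bigl(1-2\hat aZ_i+\hat a^2Z_i^2/2\bigr),
\]
with $S_j=0$ if $n_j=0$. Reject if $\max_jS_j>\log m$.

\begin{theorem}\label{TH:tests}
(a) The rank test has size at most $\varepsilon/4$ whenever $X$ and $Y$ are independent given $Y>w$. If $m\ge r^{-d}(\log t)^3$ and $m\ge Ct^2/r$, its type II error is at most $\varepsilon/2$ on $\cT_w$ for large $w$.

(b) Consider a fixed law that belongs to $\cT_w$ for all large $w$. Suppose that $t\{\alpha(X)-\min\alpha\}$ given $Y>w$ has a limit law with unbounded support. For this law, the condition $m\ge Ct^2/r$ in (a) can be replaced by $m\ge C't^2$, where $C'$ depends on the law.

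(c) If $d>4s+1$ and $m=\lceil t^\kappa(\log t)^3\rceil$, both error probabilities of the dispersion test tend to zero, uniformly on $\cE_w$ and $\cT_w$.
\end{theorem}

Part (b) covers the uniform example, where the limit law is exponential. For $d<2s$, the rank test therefore attains the order $(\log w)^2$ that Proposition \ref{PR:twin} requires in that example.

\subsection{An Example with a Hidden Edge}

For $d>2s+1$, a single alternative does not give the lower bound. We make the edge in \eqref{eq:star} irregular and random. Exceedances close to the edge still tend to be smaller. We cancel this effect with a small correction to $\alpha$, which is correlated with a small random fluctuation of $L$.

\begin{theorem}\label{TH:example}
Let $d>2s+1$, $0<\kappa'<\kappa$ and $m=\lceil t^{\kappa'}\rceil$. For large $w$ there is a prior on $\cT_w$ with the following properties.

(a) Uniformly on its support, $f=1$, $\sup|L-1|\to0$, $\sup|\alpha-\alpha_*|+\|\alpha-\alpha_*\|_s\to0$, $\bar F(w\mid x)\le2w^{-a_0}$ and $w^{a_0}\Pr(Y>w)\to1/2$.

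(b) Draw $P$ from the prior, and then draw $m$ exceedances either from $P$ or from its twin $P^{a_0}$. The total variation distance between the two resulting laws tends to zero. The same holds for a full sample of size $\lceil3mw^{a_0}\rceil$.
\end{theorem}

\begin{remark}[Observations below the threshold]\normalfont
The lower bounds hold for tests that see the full sample. They do rely on the tail model being assumed only above $w$. The locally balanced test of Yang (2026) and the local thresholds of de Haan and Zhou (2021) use the Pareto approximation at lower levels where the tail is light. Our bounds do not apply under that additional assumption.
\end{remark}

\begin{remark}[Location and slowly varying terms]\normalfont
The tests need only a power of $\log w$ observations. Hence Theorem \ref{TH:main} is unchanged if we add to each class all laws whose exceedance distribution is within total variation distance $Cw^{-\gamma}$ of that of a member, for fixed $\gamma>0$. This covers a uniformly bounded location function, and relative errors of order $y^{-\gamma}$ in the conditional density. By Theorem \ref{TH:tests}(a), for $d\le4s+1$ the null may also contain an arbitrary slowly varying factor common to all $x$. For $d>4s+1$, we do not determine the exponent for that larger null. It lies between $\kappa$ and $d/s$.
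\end{remark}

\section{Conclusion}\label{sec:4}

The selection effect that makes covariates degenerate also removes most of the evidence for a varying tail index. Under H\"older smoothness, we have found the order of the variation that must remain. We have also found the exponent of the number of exceedances needed to detect it when the scale is unrestricted and the tail model is trusted only above a common threshold. In one dimension, a Lipschitz tail index requires order $(\log w)^3$ exceedances in the worst case. To do better, one needs more information, such as a bound on the scale function or a model for outcomes below the threshold.

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Lemmas and Proofs}

We take $w$ large throughout. For $P\in\cT_w$, let $\mu$ be the law of $X$ given $Y>w$, with density $f_w$, and put $V=t\alpha+\log\Pr(Y>w)$. By Bayes' rule,
\begin{equation}\label{eq:dens}
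K^{-2}e^{-V}\le f_w\le K^2e^{-V}.
\end{equation}
We use three facts.
\begin{itemize}
\item[(F1)] On a convex set of diameter $\rho$, $V$ is within $C(\rho/r)^s$ of a polynomial of degree at most $q$. This is Taylor's theorem.
\item[(F2)] $\min V\ge-C\log t$. Indeed, $V\le\min V+1$ on a set of measure at least $ct^{-d/\min\{s,1\}}$, and $\mu$ has mass one.
\item[(F3)] There is a constant $\rho_0>0$ such that, for each $M\in\mathbb R$, $|V-M|\ge\Delta t/4$ on some cube of side $\rho_0$ in $\cX$. Also, some cube of side $\rho_0$ has $\mu$-mass at most $e^{-\Delta t/2}$. To see this, take cubes at a minimizer and a maximizer of $\alpha$ on which $\alpha$ oscillates by at most $\Delta/4$, and use (F2) for the second claim.
\end{itemize}
For a fixed $B\ge2$ and any $M\in\mathbb R$, put
\[
G=\{|V-M|\le B\},\qquad D=\{|V-M|\ge B-1\}.
\]
The constants in the next two lemmas may depend on $B$, but not on $M$.

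\begin{lemma}\label{LE:layer}
For every box $R\subset\cX$ with diameter $\rho$,
\[
\mu(D\cap R)\ge c\min\{1,r/\rho\}\,\rho^{-d}\,|R\setminus G|\,\mu(R).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $S=G\cap D$. Take a chord $\Lambda$ of $R$ that is not contained in $G$, and a component $I$ of $\Lambda\cap\{|V-M|<B\}$. On chords, $|\cdot|$ denotes length. The interval $I$ has an endpoint $z$ with $|V(z)-M|=B$. Let $I'$ be the segment of $I$ that starts at $z$ and has length $\min\{|I|,c_0r\}$. By (F1), for small $c_0$ there is a polynomial $p$ of degree at most $q$ with $|V-p|\le1/4$ on $I'$.

Since $|p-M|\le B+1$ on $I'$, Markov's inequality for polynomials gives $|p'|\le2q^2(B+1)/|I'|$ there. Hence $|V-V(z)|\le1$ at the points of $I'$ within distance $|I'|/\{1+4q^2(B+1)\}$ of $z$. These points lie in $S$, and so do all points with $|V-M|=B$. Summing over components gives
\[
|S\cap\Lambda|\ge\gamma|G\cap\Lambda|,\qquad\gamma=c\min\{1,r/\rho\}.
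\]

For a unit vector $e$, let $G_e$ be the set of $x\in G\cap R$ whose chord in direction $e$ meets $R\setminus G$. By Fubini's theorem, $|G_e|\le|S\cap R|/\gamma$. Polar coordinates around $x\in G\cap R$ give $|R\setminus G|\le\rho^d\int1\{x\in G_e\}\,de$. Integrating over $x$,
\[
|G\cap R|\,|R\setminus G|\le C\rho^d|S\cap R|/\gamma.
\]
By \eqref{eq:dens}, $f_w$ varies by at most a factor $K^4e^{2B}$ on $G$. Thus $\mu(S\cap R)\ge c\gamma\rho^{-d}|R\setminus G|\,\mu(G\cap R)$. The lemma follows because $\mu(D\cap R)=\mu(S\cap R)+\mu(R\setminus G)$. \done

\noindent\textbf{Proof of Theorem \ref{TH:speed}.} Apply Lemma \ref{LE:layer} with $R=\cX$, $B=2$ and $M=\int V\,d\mu$. By (F3), $|\cX\setminus G|\ge\rho_0^d$. Hence $t^2\Var(\alpha(X)\mid Y>w)\ge\mu(D)\ge cr$. Under $P_*$ we have $f_w\le2e^{-t(\alpha_*-a_0)}$, so
\[
t^2\,\E\bigl[(\alpha_*(X)-a_0)^2\mid Y>w\bigr]\le\int_0^\infty(t\Delta u^s)^2e^{-t\Delta u^s}\,du=Cr.
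\]
Since $P_*\in\cT_w$, both claims follow. \done

\noindent\textbf{Proof of Proposition \ref{PR:twin}.} Given $X=x$ and $Y>w$, $\log(Y/w)$ is exponential, with rate $\alpha=\alpha(x)$ under $P$ and rate $a$ under $P^a$. The Kullback--Leibler divergence between these laws is
\[
\log(\alpha/a)+a/\alpha-1\le(\alpha-a)^2/(a\alpha)\le(\alpha-a)^2/\underline a^2.
\]
All other parts of $P$ and $P^a$ agree. In either experiment the total divergence is therefore at most $m\Var(\alpha(X)\mid Y>w)/\underline a^2$. Apply Pinsker's inequality. \done

Now divide $\cX$ into cells of side $\ell$, where $\ell\to0$. Call a cell $Q$ \emph{filled} if $|G\cap Q|\ge|Q|/2$, and let $n_f$ be the number of filled cells.

\begin{lemma}\label{LE:grid}
(a) If $R$ is an unfilled cell, or the union of an unfilled cell and a neighbor, then $\mu(D\cap R)\ge c\min\{1,r/\ell\}\mu(R)$.

(b) Either $\mu(D)\ge c\min\{1,r/\ell\}$, or $n_f\ge1$ and every filled cell has $\mu(Q)\ge c/n_f\ge c\ell^d$.

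(c) Suppose a family $\mathcal A$ of cells omits every cell inside some cube of side $\rho_0$. Then at least $c\ell\,\#\mathcal A$ pairs of neighbors have exactly one member in $\mathcal A$.
\end{lemma}

\noindent\textbf{Proof.} Part (a) is Lemma \ref{LE:layer}, since $|R\setminus G|\ge\ell^d/2$.

For (b), the first case holds if $\mu(\cX\setminus G)\ge1/4$. By (a), it also holds if the unfilled cells have total mass at least $1/4$. Otherwise the masses $\mu(G\cap Q)$ of the filled cells sum to at least $1/2$. By \eqref{eq:dens}, they are within a constant factor of each other.

For (c), we use the usual canonical path argument. Join each cell in $\mathcal A$ to each cell outside it by changing the coordinates one at a time, in order. There are at least $c\ell^{-d}\#\mathcal A$ such paths, and each contains a pair of the required kind. Any pair of neighbors lies on at most $\ell^{-d-1}$ paths. \done

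For the rank test, take $\ell=1/\lceil C_0/r\rceil$. By (F1), we can choose $C_0$ so that on each cell $|V-p_Q|\le1$ for a rational polynomial $p_Q$ of degree at most $q$. Call a set $A$ \emph{$\varsigma$-resolved} if those masses $\mu(A\cap Q)$ that are at least $cr^d$ sum to at least $c\varsigma$, for a constant $c>0$. There are $O(r^{-d})$ cells, so any set whose mass is bounded away from zero is $1$-resolved.

\begin{lemma}\label{LE:levels}
For each fixed integer $B_0\ge1$, there is an integer $u\le C$ such that $\{V\le u\}$ and $\{V\ge u+B_0\}$ are both $r$-resolved.
\end{lemma}

\noindent\textbf{Proof.} Take $B=B_0+2$, and let $M$ be a median of $V$ under $\mu$. By \eqref{eq:dens}, $M\le\log(2K^2)$. Both $\{V\le M\}$ and $\{V\ge M\}$ are $1$-resolved.

We claim that $D$ is $r$-resolved. This is clear in the first case of Lemma \ref{LE:grid}(b). In the second case, (F3) and part (c) give at least $crn_f$ pairs consisting of a filled cell and an unfilled neighbor. By part (a), each pair contains a cell with $\mu(D\cap Q)\ge c/n_f\ge cr^d$. A cell lies in at most $2d$ pairs, so the claim follows.

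After dividing $c$ by four, one of the two halves $\{V\ge M+B-1\}$ and $\{V\le M-B+1\}$ of $D$ is $r$-resolved. Take $u=\lceil M\rceil$ in the first case and $u=\lceil M-B+1\rceil$ in the second. \done

\noindent\textbf{Proof of Theorem \ref{TH:tests}.} We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Together with Sauer's lemma, they give the following. For a countable class of sets with finite VC dimension, there is a constant $C_1$, depending only on that dimension, such that with probability at least $1-1/m$,
\begin{equation}\label{eq:VC}
\hat\mu(T)\le2\mu(T)+\delta\quad\text{and}\quad\mu(T)\le2\hat\mu(T)+\delta\quad\text{for all $T$ in the class.}
\end{equation}
We apply this to intersections of two pieces. Each is the intersection of a box and two polynomial sublevel sets, so the VC dimension is bounded in terms of $d$ and $q$, whatever the grid. Under the alternative, we condition on a first group for which \eqref{eq:VC} holds. If one of $\mu(T)$ and $\hat\mu(T)$ exceeds $3\delta$, the other is then at least a third of it.

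\medskip\noindent\textbf{Step 1. The selected sets are large.} Put $j_0=\lceil\log(4K^2)\rceil+2$ and $B_0=B_1+2j_0$. Take $u$ from Lemma \ref{LE:levels}, and write $\varsigma=r$ and $v=u+j_0$. Then $v\le\log t$. The condition $m\ge r^{-d}(\log t)^3$ gives $\delta\log t=o(r^d)$.

If $\mu(Q\cap\{V\le u\})\ge cr^d$, take $T=Q\cap\{p_Q\le u+1\}$. This piece contains $Q\cap\{V\le u\}$. On it, $V\le u+2$ and so $f_w\ge4e^{-v}$. Hence $T$ is crowded at level $v$.

If $\mu(Q\cap\{V\ge u+B_0\})\ge cr^d$, take $T=Q\cap\{p_Q\ge u+B_0-1\}$. This piece contains $Q\cap\{V\ge u+B_0\}$, and on it $f_w\le e^{-v-B_1}/4$. By \eqref{eq:VC}, $T$ is sparse at level $v+B_1$.

The maximum in the definition of the test is therefore at least $c\varsigma$. It follows that the selected sets satisfy $\mu(A_1),\mu(A_2)\ge c\varsigma$.

\medskip\noindent\textbf{Step 2. The selected sets have different indices.} Now let $v$ be the selected level. We have $\mu(A_1)\ge e^{-v}|A_1|/3$ and $(V-v)_+e^{-V}\le e^{-v}$. Hence
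\[
\int_{A_1}(V-v)_+\,d\mu\le3K^2\mu(A_1).
\]
Put $v'=v+B_1-j_0$. For a piece $T\subset Q$ of $A_2$, let $T'=Q\cap\{p_Q\le v'+1\}$. Then $T'$ contains $Q\cap\{V\le v'\}$, and $f_w\ge4e^{-v-B_1}$ on $T'$. By sparseness and \eqref{eq:VC},
\[
\mu(T\cap T')\le2e^{-v-B_1}|T\cap T'|+3\delta\le\tfrac12\mu(T\cap T')+3\delta.
\]
Thus $\mu(T\cap T')\le6\delta\le18\mu(T)/\log t$. By (F2), $v'-V\le C\log t$ for large $w$, with $C$ not depending on $B_1$. Therefore $\int_{A_2}(v'-V)_+\,d\mu\le18C\mu(A_2)$.

Let $X'$ and $X''$ be independent, with laws $\mu(\cdot\mid A_1)$ and $\mu(\cdot\mid A_2)$. Then
\[
V(X'')-V(X')\ge B_1-j_0-\zeta,\qquad\zeta=(V(X')-v)_++(v'-V(X''))_+.
\]
We have shown that $\E\zeta\le C_2$, with $C_2$ not depending on $B_1$. The conditional mean $\theta$ of $\hat\theta$ therefore satisfies
\[
\theta-\frac12=\E\frac{V(X'')-V(X')}{2t\{\alpha(X')+\alpha(X'')\}}\ge\frac{B_1-j_0}{4t\bar a}-\frac{C_2}{4t\underline a}\ge\frac1t,
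\]
once $B_1$ is chosen large enough.

\medskip\noindent\textbf{Step 3. Parts (a) and (b).} Given the two counts, $\hat\theta$ is an average of means of $n_\wedge$ independent variables with values in $[0,1]$. Its variance is thus at most $1/(4n_\wedge)$. Under independence its mean is $1/2$, and Chebyshev's inequality bounds the size by $\varepsilon/4$. Under the alternative, if $m\varsigma\ge Ct^2$, Step 1 gives $n_\wedge\ge4t^2/\varepsilon$ with probability tending to one. Step 2 and Chebyshev's inequality then bound the type II error by $\varepsilon/4+o(1)$. This proves (a).

Under the condition of (b), there are integers $u=u_w$ for which $\{V\le u\}$ and $\{V\ge u+B_0\}$ both have mass bounded away from zero. By \eqref{eq:dens}, $u$ is bounded above. The same argument then applies with $\varsigma=1$.

\medskip\noindent\textbf{Step 4. Part (c).} If $Z$ is exponential with rate $\alpha\in[\underline a,\bar a]$, then $1-2\hat aZ+\hat a^2Z^2/2$ has mean $(1-\hat a/\alpha)^2$ and a bounded second moment. Under $\cE_w$, $\E(\hat a-a)^2\le C/m$ and $\hat a$ is bounded. Hence $\E S_j^2\le C+m\E(1-\hat a/a)^4\le C$. A union bound shows that the size is $O(1/\log m)$.

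Under $\cT_w$, take $B=2$ and $M=t\hat a+\log\Pr(Y>w)$, so that $|\alpha-\hat a|\ge1/t$ on $D$. Since $d>4s+1$, we have $\ell\ge r$. We claim that, for some $j$,
\begin{equation}\label{eq:Rj}
\mu(R_j)\ge c\ell\quad\text{and}\quad\mu(D\cap R_j)\ge c(r/\ell)\mu(R_j).
\end{equation}
In the first case of Lemma \ref{LE:grid}(b), take $j=-1$. In the second case, $\delta=o(\ell^d)$ and \eqref{eq:VC} show that every filled cell has $\hat\mu(Q)\ge c'/n_f$. Choose $j$ with $c'/(2n_f)<2^j/m\le c'/n_f$, and call a cell heavy if it contains at least $2^j$ first-group points. Every filled cell is heavy, and every heavy cell has $\mu(Q)\ge c/n_f\ge c\ell^d$. In particular, no cell inside the second cube of (F3) is heavy. By Lemma \ref{LE:grid}(c), $R_j$ is a union of at least $c\ell n_f$ pairs. Each pair contains a heavy cell and an unfilled cell, and each cell lies in at most $2d$ pairs. Summing over pairs and using Lemma \ref{LE:grid}(a) proves \eqref{eq:Rj}.

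For this $j$, $n_j\ge cm\ell$ with probability tending to one. Given such an $n_j$, the statistic $S_j$ has bounded variance and mean at least
\[
c\sqrt{m\ell}\,\frac{r}{\ell t^2}\asymp(\log t)^{(3+1/d)/2}.
\]
This is of larger order than $\log m$, so the power tends to one. \done

\noindent\textbf{Proof of Theorem \ref{TH:main}.} The upper bounds follow from Theorem \ref{TH:tests}(a) for $d\le4s+1$, and from part (c) for $d>4s+1$. When $d<2s+1$, we have $r^{-d}(\log t)^3=o(t^2/r)$, so no logarithm is lost.

By Proposition \ref{PR:twin} and Theorem \ref{TH:speed}, applied to $P_*$, the left side of \eqref{eq:risk} is at least $1-C(mt^{-2-1/s})^{1/2}$. This gives the lower bound for $d\le2s+1$. For $d>2s+1$, Theorem \ref{TH:example}, proved in Appendix B, shows that it is at least $1-o(1)$ whenever $m\le t^{\kappa'}$ with $\kappa'<\kappa$. \done

\noindent\textbf{Proof of Corollary \ref{CO:ratio}.} Every twin used in the last proof has $\bar F(w\mid x)\le2w^{-a_0}$ and $\Pr(Y>w)\ge w^{-a_0}/3$. Replace $\bar F(w\mid x)$ by $\max\{\bar F(w\mid x),2w^{-a_0}/\Gamma\}$. The new scale function has ratio at most $\Gamma$, and the law of $m$ exceedances changes by at most $6m/\Gamma$ in total variation. The lower bounds follow.

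For the upper bounds, by Theorem \ref{TH:main} we may assume $\Gamma\le t^{\kappa+1}$. Divide $\cX$ into a fixed number of equal cubes of side at most $\rho_0/2$, and reject if one of them is empty. Under the restricted null, each cube has conditional probability at least $c/\Gamma$. The size is therefore at most $\varepsilon/2$ for $m=\lceil C\Gamma\rceil$. By (F3), the type II error is at most $me^{-\Delta t/2}\to0$. \done

\section{On the Example with a Hidden Edge}

In this appendix, we prove Theorem \ref{TH:example}. We write $u\lesssim v$ if $u\le C(\log t)^Cv$. Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\Hel$ bounds the total variation distance, that $\Hel^2$ is subadditive over products, and that $\Hel^2$ is at most the $\chi^2$ divergence.

Choose $\nu$ with $\kappa'<\nu d<\kappa$, and put $\ell=t^{-\nu}$. Then $\nu<1/s$ and $\nu(d+1)<4+2/s$. Hence, for some $\eta>0$,
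\begin{equation}\label{eq:eta}
m\ell^d\le t^{-\eta},\qquad r/\ell\le t^{-\eta},\qquad\ell^{-d-1}r^2t^{-4}\le t^{-\eta}.
\end{equation}
Fix an integer $N_0$ with $\ell^{1-d}t^{-\eta N_0}\le t^{-\eta}$. Put $b=(\log t)^2$. Choose $\varrho\in[rb^{2/s},2rb^{2/s})$ so that $\ell/\varrho$ is a power of two, and put $J=\ell/\varrho-1$.

\subsection*{Nested Holes}

Let $\cC_j=[-2\ell+j\varrho,\,2\ell-j\varrho]^d$ for $0\le j\le J+1$. These cubes decrease to $\cC_{J+1}=[-\ell,\ell]^d$. Let $\vartheta$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le j\le J$, put
\[
\Phi_j(x)=b\prod_{i=1}^d\vartheta\Bigl(\frac{2\ell-j\varrho-|x_i|}{\varrho}\Bigr).
\]
This function is smooth, vanishes outside $\cC_j$, and equals $b$ on $\cC_{j+1}$. Its derivatives of order $i\le q+1$ are bounded by $Cb\varrho^{-i}$.

Divide each side of $\cC_0$ into $2^g$ equal intervals, with $g$ chosen so that their length lies in $(\varrho/(2b^2),\varrho/b^2]$. Then $g\asymp\log t$, and each $\cC_j$ is a union of mesh cubes. We ignore the boundaries of mesh cubes, which form a null set.

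Let $h_j=0$ on $\cC_{j+1}$. On every other mesh cube, let $h_j$ be the value of $e^{-\Phi_j}$ at its center. Then $h_j=1$ outside $\cC_j$, and
\begin{equation}\label{eq:h}
|\log h_j+\Phi_j|\le C/b\ \text{ off }\cC_{j+1};\qquad h_jh_{j'}=h_j\ \text{ and }\ h_j\Phi_{j'}=0\ \text{ for }j'>j.
\end{equation}

The next lemma constructs a random function close to one. After a signed reweighting, its low-order moments are those of the same function with a hole cut into it.

\begin{lemma}\label{LE:weights}
There are a random function $\chi$ on $\cC_0$ and random variables $\omega_1,\dots,\omega_J$ such that, surely, $\sup|\log\chi|\le C/\log t$ and $\max_j|\omega_j|\lesssim1$. Moreover, for all $j$, all $N\le2N_0$ and all $x^1,\dots,x^N\in\cC_0$,
\begin{equation}\label{eq:match}
\E\Bigl[\omega_j\prod_{i=1}^N\chi(x^i)\Bigr]=\E\prod_{i=1}^Nh_j(x^i)\chi(x^i).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} A dyadic rectangle is a product of $d$ dyadic subintervals of $[-2\ell,2\ell]$, each of generation between $0$ and $g$. Every point lies in $(g+1)^d$ of them. Attach to each dyadic rectangle $R$ an independent variable $\xi_R$, uniform on $[-1,1]$, and put
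\[
\chi(x)=\prod_{R\ni x}(1+\sigma\xi_R),\qquad\sigma=(g+1)^{-d-1}.
\]
Then $|\log\chi|\le2/(g+1)$.

The function $h_j$ is constant on the cells of a product partition with $O(b^2)$ intervals per axis. These are the central interval, the two outer intervals, and the mesh intervals in the two transition zones. Each is a disjoint union of at most $2g$ dyadic intervals. Hence $\cC_0$ has a partition $\mathcal R_j$ into at most $(Cb^2g)^d\lesssim1$ dyadic rectangles, on each of which $h_j$ takes a constant value $h_R\in[0,1]$.

For $R\in\mathcal R_j$, put $\xi_R'=\{h_R(1+\sigma\xi_R)-1\}/\sigma$, so that $|\xi_R'|\le1/\sigma$. Write $\xi$ and $\xi'$ for the two vectors indexed by $\mathcal R_j$. Replacing $\xi$ by $\xi'$ turns $\chi$ into $h_j\chi$. Let $(e_\lambda)$ be the orthonormal product Legendre polynomials in $\xi$ of total degree at most $2N_0$, and define
\[
\omega_j=\sum_\lambda e_\lambda(\xi)\,\E e_\lambda(\xi').
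\]
There are at most $(\#\mathcal R_j+1)^{2N_0}$ terms, each bounded by $C\sigma^{-2N_0}$. Thus $|\omega_j|\lesssim1$. By orthonormality, $\E[\omega_jp(\xi)]=\E p(\xi')$ for every polynomial $p$ of total degree at most $2N_0$. Each point lies in exactly one rectangle of $\mathcal R_j$. So, given the variables outside $\mathcal R_j$, $\prod_i\chi(x^i)$ is a polynomial in $\xi$ of degree at most $N$. This proves \eqref{eq:match}. \done

\subsection*{A Random Hole}

Put $\tau=b/J$, so that $\tau\lesssim r/\ell$. Let $A$ be independent of all the $\xi_R$ and take values in $\{1,\dots,J\}$, with $\Pr(A>j)=(1-\tau)^j$ for $j<J$. Then $\Pr(A=J)\le e^{-b/2}$. Define
\[
\pi=h_A\chi,\qquad W=-\frac{\tau}{1-\tau}\sum_{1\le j<A}\omega_j(\Phi_j-\Phi_{j+1}),\qquad U=\Phi_A1\{A<J\}+W.
\]
Outside $\cC_0$, put $\pi=1$ and $U=0$. The function $\pi$ will multiply the intensity of the exceedances, and $U/t$ will be added to their tail index.

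Each point lies in the supports of at most three of the functions $\Phi_j-\Phi_{j+1}$. Hence
\begin{equation}\label{eq:W}
\sup|W|\lesssim r/\ell\le t^{-\eta}.
\end{equation}
For the same reason, the derivatives of $U$ of order $0\le i\le q+1$ are bounded by $Cb\varrho^{-i}$. Consequently,
\begin{equation}\label{eq:smooth}
\|U/t\|_s\le Cb\varrho^{-s}/t\le C/b.
\end{equation}

\begin{lemma}\label{LE:cancel}
Let $1\le N\le2N_0$ and $\Pi=\prod_{i=1}^N\pi(x^i)$. Then
\[
\E[\Pi\,U(x^1)]=0\qquad\text{and}\qquad\E[\Pi\,U(x^1)^2]\lesssim(r/\ell)\,\E\Pi.
\]
\end{lemma}

\noindent\textbf{Proof.} For $j<j'$, \eqref{eq:h} and \eqref{eq:match} give $\E[\Pi\omega_j\mid A=j']=\E[\Pi\mid A=j]$. Also $\Pr(A=j)=\tau(1-\tau)^{-1}\Pr(A>j)$ for $j<J$. Therefore
\[
\frac{\tau}{1-\tau}\E[\Pi\omega_j1\{A>j\}]=\E[\Pi1\{A=j\}].
\]
Multiply by $(\Phi_j-\Phi_{j+1})(x^1)$ and sum over $j<J$. On the right, the term $\Phi_{j+1}(x^1)$ drops out because $h_j\Phi_{j+1}=0$. We obtain
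\[
-\E[\Pi W(x^1)]=\E[\Pi\Phi_A(x^1)1\{A<J\}],
\]
which is the first claim. Since $\Phi_A\ge0$, this identity and \eqref{eq:W} also give $\E[\Pi|U(x^1)|]\le2\E[\Pi|W(x^1)|]\lesssim(r/\ell)\E\Pi$. The second claim follows from $|U|\le b+1$. \done

\begin{lemma}\label{LE:site}
Let $0\le\lambda(\cdot)\le Cm$ and $a(\cdot)\ge\underline a$ be nonrandom measurable functions on $\cC_0$. Draw $(\pi,U)$, and then a Poisson process with intensity $\lambda\pi$. Give each point $x$ an independent exponential mark. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the marked process when the rate is $a(x)+U(x)/t$ and $a(x)$, respectively. Then
\[
\Hel^2(\mathbb P_1,\mathbb P_0)\lesssim t^{-\eta N_0}+(r/\ell)^2t^{-4}.
\]
\end{lemma}

\noindent\textbf{Proof.} The locations have the same law under $\mathbb P_0$ and $\mathbb P_1$. So $\Hel^2$ is the average, over the locations, of the squared distance between the conditional laws of the marks. Put $\Lambda=\int\lambda\pi$. By \eqref{eq:eta}, $\Lambda\le Ct^{-\eta}$. The probability of more than $N_0$ points is thus $O(t^{-\eta N_0})$.

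Suppose that the points are $x^1,\dots,x^N$, with $1\le N\le N_0$. The posterior expectation over $(\pi,U)$ is
\[
\tilde\E[\,\cdot\,]=\E[\,\cdot\,\Pi e^{-\Lambda}]\big/\E[\Pi e^{-\Lambda}].
\]
Each power $\Lambda^j$ is an integral of products of $j$ values of $\pi$. Lemma \ref{LE:cancel} therefore gives $\E[U(x^i)\Pi\Lambda^j]=0$ for $0\le j\le N_0$. Expanding $e^{-\Lambda}$, and using $\E[\Pi e^{-\Lambda}]\ge\E\Pi/2$, we find
\begin{equation}\label{eq:post}
|\tilde\E U(x^i)|\lesssim t^{-\eta N_0},\qquad\tilde\E U(x^i)^2\lesssim r/\ell.
\end{equation}

Let $z_i$ be the $i$-th mark multiplied by $a(x^i)$, and put $u_i=U(x^i)/(ta(x^i))$. Under $\mathbb P_0$, the $z_i$ are independent standard exponentials. The conditional likelihood ratio is $\tilde\E\prod_i(1+u_i)e^{-u_iz_i}$. Since $|u_i|\le1/8$, Taylor's theorem gives
\[
\Bigl|\prod_i(1+u_i)e^{-u_iz_i}-1-\sum_iu_i(1-z_i)\Bigr|\le C\Bigl(\sum_iu_i^2\Bigr)\exp\Bigl(\frac14\sum_iz_i\Bigr).
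\]
The exponential factor has a bounded second moment under $\mathbb P_0$. Hence the conditional $\chi^2$ divergence is at most $C\sum_i\{(\tilde\E u_i)^2+(\tilde\E u_i^2)^2\}$. Now apply \eqref{eq:post}. \done

\subsection*{Proof of Theorem \ref{TH:example}}

\noindent\textbf{Step 1. The prior.} Consider the sites $z=(1/2,2\ell i_2,\dots,2\ell i_d)$, with integers $0\le i_2,\dots,i_d\le\lceil1/(2\ell)\rceil$. There are $O(\ell^{1-d})$ of them. Center an independent copy $(\pi_z,U_z)$ of $(\pi,U)$ at each site. Color the sites by the parities of $i_2,\dots,i_d$. There are $2^{d-1}$ colors, and cubes $z+\cC_0$ of the same color have disjoint interiors. The cubes $z+[-\ell,\ell]^d$ cover the slab $\{x\in\cX:|x_1-1/2|\le\ell\}$, so $\prod_z\pi_z=0$ on this slab.

Condition on the event that no site has $A=J$. Its probability tends to one. Let $\mathcal O=\{x\in\cX:x_1\le1/2,\ \prod_z\pi_z(x)>0\}$, and define
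\[
f=1,\qquad\alpha=\alpha_*+\frac1t\sum_zU_z,\qquad
L=\begin{cases}\prod_z\pi_ze^{U_z}&\text{on }\mathcal O,\\1&\text{elsewhere.}\end{cases}
\]
Let \eqref{eq:T} hold for $y\ge w$, and put the remaining conditional mass at $Y=1$.

Only boundedly many sites affect any point. By \eqref{eq:h}, \eqref{eq:W} and the bound on $\chi$, $L\to1$ uniformly. By \eqref{eq:smooth} and the derivative bounds before it, $\sup|\alpha-\alpha_*|+\|\alpha-\alpha_*\|_s\to0$. Also $\alpha=\alpha_*$ where $x_1\in\{0,1\}$. The law therefore belongs to $\cT_w$.

On $\mathcal O$, we have $\bar F(w\mid x)=w^{-a_0}\prod_z\pi_z(x)$. Off $\mathcal O$, there are two cases. Either some $\pi_z(x)=0$, and then $U_z(x)\ge b-o(1)$. Or $x_1>1/2+\ell$, and then $t(\alpha_*-a_0)\ge\Delta(2\ell/r)^s\ge b$. Since every $U_z\ge-o(1)$, both cases give
\begin{equation}\label{eq:void}
\bar F(w\mid x)\le w^{-a_0}e^{1-b},\qquad x\notin\mathcal O.
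\end{equation}
Finally, $\prod_z\pi_z\le1+o(1)$ everywhere, and $\prod_z\pi_z=1$ for $x_1<1/2-2\ell$. This proves part (a).

\medskip\noindent\textbf{Step 2. Reduction to a Poisson experiment.} Let the full sample size be Poisson with mean $\bar n=4mw^{a_0}$. With probability tending to one, this sample has at least $\lceil3mw^{a_0}\rceil$ observations and at least $m$ exceedances. Both experiments in part (b) can then be obtained from it by subsampling. It suffices to treat the Poisson sample.

Given the law, the non-exceedances form an independent Poisson process with intensity $\bar n\{1-\bar F(w\mid x)\}$. Its squared Hellinger distance from the process with intensity $\bar n$ is at most $\bar n\int\bar F(w\mid x)^2dx\le16mw^{-a_0}\to0$. We may thus discard the non-exceedances. By \eqref{eq:void}, the probability of an exceedance outside $\mathcal O$ is at most $4me^{1-b}\to0$. We may also remove the conditioning of Step 1, at a cost of $o(1)$ in total variation.

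What remains is a Poisson process on $\cX$ with random intensity
\[
4m\,1\{x_1\le1/2\}\prod_z\pi_z(x).
\]
Its marks $\log(Y/w)$ are exponential. Their rate is $a_0+t^{-1}\sum_zU_z(x)$ under the alternative, and $a_0$ under the twin.

\medskip\noindent\textbf{Step 3. Conclusion.} Pass from the rate $a_0$ to the rate $a_0+t^{-1}\sum_zU_z$ by adding the terms of one color at a time. In one such step, condition on $(\pi_z,U_z)$ for all sites of the other colors. Under both laws being compared, the restrictions of the process to the cubes of the current color and to their complement are independent. The laws on the complement agree. On each cube we are in the setting of Lemma \ref{LE:site}, with the other colors absorbed into $\lambda(\cdot)$ and $a(\cdot)$.

By \eqref{eq:eta} and the choice of $N_0$, the conditional squared Hellinger distance for this step is
\[
\lesssim\ell^{1-d}\bigl\{t^{-\eta N_0}+(r/\ell)^2t^{-4}\bigr\}\le2t^{-\eta},
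\]
uniformly in the conditioning. By convexity, the unconditional total variation distance for the step tends to zero. There are $2^{d-1}$ steps, so part (b) follows from the triangle inequality. \done

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abbring, J. H. and G. J. van den Berg (2007): ``The unobserved heterogeneity distribution in duration analysis,'' \emph{Biometrika}, 94, 87--99.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM: Probability and Statistics}, 9, 323--375.

Chernozhukov, V. (2005): ``Extremal quantile regression,'' \emph{Annals of Statistics}, 33, 806--839.

Chesher, A. (1984): ``Testing for neglected heterogeneity,'' \emph{Econometrica}, 52, 865--872.

de Haan, L. and C. Zhou (2021): ``Trends in extreme value indices,'' \emph{Journal of the American Statistical Association}, 116, 1265--1279.

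Einmahl, J. H. J., L. de Haan, and C. Zhou (2016): ``Statistics of heteroscedastic extremes,'' \emph{Journal of the Royal Statistical Society, Series B}, 78, 31--51.

Kiefer, N. M. (1985): ``Specification diagnostics based on Laguerre alternatives for econometric models of duration,'' \emph{Journal of Econometrics}, 28, 135--154.

Peng, L., S. Li, and X. Song (2026): ``Neyman orthogonalized specification tests for conditional tail index models,'' arXiv:2611.07219.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric minimax rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.

Schlather, M., P. J. Ribeiro, and P. J. Diggle (2004): ``Detecting dependence between marks and locations of marked point processes,'' \emph{Journal of the Royal Statistical Society, Series B}, 66, 79--93.

Vaupel, J. W., K. G. Manton, and E. Stallard (1979): ``The impact of heterogeneity in individual frailty on the dynamics of mortality,'' \emph{Demography}, 16, 439--454.

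Wang, H. and C.-L. Tsai (2009): ``Tail index regression,'' \emph{Journal of the American Statistical Association}, 104, 1233--1240.

Wu, Y. and P. Yang (2016): ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Transactions on Information Theory}, 62, 3702--3720.

Yang, T. T. (2025): ``On the rank condition of tail index regressions and a comparative study with extremal quantile regression,'' arXiv:2510.01535, revised October 2026.

Yang, T. T. (2026): ``Testing tail-index homogeneity via exceedance--covariate independence,'' arXiv:2610.21019.

\endgroup
\end{document}
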